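# A NEWTON–KANTOROVICH THEOREM WITH A SUBLINEAR STEP COUNT FOR STRONGLY REGULAR GENERALIZED EQUATIONS OF BOUNDED CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Josephy's Newton–Kantorovich theorem for $0\in f(x)+N_C(x)$ requires the Kantorovich number $a$ to be small. When $a$ is large and regularity holds throughout a region, damping or continuation reaches the zone of quadratic convergence in $O(a)$ steps. We lower this count by a power of $a$, without monotonicity and uniformly in the dimension and in the closed convex set $C$.

Suppose that $f'$ is $b$-Lipschitz, that $f$ is $\ell$-Lipschitz, and that $(f+N_C)^{-1}$ is single-valued and $d$-Lipschitz, on balls proportional to the initial residual $r$. Put $a=d^2br$ and $\kappa=d\ell\ge1$. A deterministic continuation method reaches the zone of quadratic convergence after at most $72a^\gamma$ Newton steps and residual evaluations, where $\gamma\le1-c/\kappa^2$. The absolute constant $c$ is small, so the gain is asymptotic.

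For large $\kappa$ and high dimension, no method using local information, even a randomized one, has an exponent below $1-c'/\kappa$, where $c'$ is another absolute constant.

AMS Subject Classifications: 49J53, 65K15, 65H20, 90C60

Key Words: Variational Inequalities, Newton's Method, Strong Regularity, Continuation, Complexity

## Significance and Explanation

Newton's method solves complementarity and equilibrium problems very quickly from a good starting point. From a poor one, the usual remedy is to approach the solution in short steps, and the guaranteed cost is then proportional to the initial residual.

We show that on well-conditioned problems the cost need only grow like a fractional power of the residual. The path to the solution cannot bend sharply at every scale at once. Most of it can therefore be skipped by extrapolation, and the errors this causes can be repaired by the same procedure.

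**1. Introduction.** Josephy [13] proved two theorems on Newton's method for generalized equations. Let $d$ be the constant of strong regularity and $b$ the Lipschitz constant of $f'$. His domain of attraction theorem needs $dbm<2/3$, where $m$ is the distance to the solution. His Newton–Kantorovich theorem needs $dbm\le1/2$, where $m$ is the length of the first step. Bonnans [2], Dontchev [7], and Cibulka et al. [4] weakened the regularity hypothesis but kept a smallness condition.

The smallness condition cannot be dropped if regularity is assumed only at the starting point. For example, $m+x+x^2/2$ has no zero when $m>1/2$. We therefore assume regularity on a ball and ask how the work grows with $a=d^2br$, where $r$ is the initial residual.

Ralph [17] proved global convergence of a damped Josephy method. For equations, Nesterov [15] and Polyak and Tremba [16] showed that $O(a)$ steps precede the quadratic phase; the bound in [16] is $\max\{0,\lceil2a\rceil-2\}$. Continuation is studied in [1, 6, 8], and its step counts are linear in a weighted length of the path [6]. Yudin and Gasnikov [20] give lower bounds and matching algorithms for methods of Gauss–Newton type. Faster rates are known for monotone problems [14, 21, 22]. Without monotonicity, we know of no published dimension-free bound of order $a^\gamma$ with $\gamma<1$, even for equations.

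We prove such a bound, with $\gamma$ depending only on a condition number $\kappa$. It is never worse in order than $O(a)$, and it is better by a power of $a$ for each fixed $\kappa$. Secant prediction is classical [1]. The new ingredient is to test secants at many scales and to correct them recursively. The estimate behind this is a discrete form of the square function estimates of Dorronsoro [9] and Jones [12]. A related multiscale argument was used for prediction by Drucker [10].

Section 2 states the regularity hypothesis and gives examples. Section 3 analyzes one Newton step, and section 4 describes the procedure. The two main theorems are proved in section 5. Section 6 shows that the exponent must tend to one as $\kappa$ grows. Two auxiliary lemmas are proved in the appendix.

**2. Generalized Equations and Strong Regularity.** Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, with normal cone $N_C$ and Euclidean projection $\Pi$. The set $D\subset\mathbb R^n$ is open and convex, and $f:D\to\mathbb R^n$ has a derivative with Lipschitz constant $b>0$. Closed balls are written $\bar B(x,r)$, and
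$$Lf_x(u)=f(x)+f'(x)(u-x).$$

**Definition 1** (Robinson [18]). A solution $x$ of $y\in f(x)+N_C(x)$ is *strongly regular with constant $d$* if $(Lf_x+N_C)^{-1}$, localized to suitable neighborhoods of $y$ and $x$, is single-valued and $d$-Lipschitz.

We need a version in which the neighborhoods are prescribed.

**Definition 2.** Let $W\subset D$ and $U\subset\mathbb R^n$ be closed balls. The map $f+N_C$ is *strongly regular on $(W,U)$ with constant $d$* if, for each $y\in U$, the relation $y\in f(x)+N_C(x)$ has exactly one solution $S(y)$ in $W$, and $S$ is $d$-Lipschitz on $U$.

By Robinson's implicit function theorem [18, Theorem 2.1], Definition 1 implies that for each $\eta>0$ the map $(f+N_C)^{-1}$ has a single-valued, $(d+\eta)$-Lipschitz localization around $(y,x)$.

Let $\ell\ge1/d$ be a Lipschitz constant for $f$ on $W$. We call $\kappa=d\ell$ the *condition number*. Residuals will be measured by the normal map [19]. On $\Omega=\Pi^{-1}(W)$ and on $U$, respectively, put
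$$G(z)=f(\Pi z)+\ell(z-\Pi z),\qquad Z(y)=S(y)+\ell^{-1}\bigl(y-f(S(y))\bigr).$$

**Lemma 1.** Under Definition 2, $G$ is $\frac32\ell$-Lipschitz and $Z$ is $3d$-Lipschitz. For $y\in U$ we have $\Pi Z(y)=S(y)$ and $G(Z(y))=y$. If $z\in\Omega$ and $G(z)\in U$, then $z=Z(G(z))$.

*Proof.* The projection satisfies
$$\|\Pi z-\Pi z'\|^2+\|(z-\Pi z)-(z'-\Pi z')\|^2\le\|z-z'\|^2,$$
so $G$ is $\sqrt2\,\ell$-Lipschitz. The constant of $Z$ is at most $2d+1/\ell\le3d$. The identities follow from uniqueness in $W$ and the fact that $x=\Pi z$ exactly when $z-x\in N_C(x)$. ∎

Definition 2 can be verified from the linearizations.

**Lemma 2.** Let $D=\mathbb R^n$, and let $f$ be $\ell$-Lipschitz with $d\ell\ge1$. Suppose that for every $y$, every solution of $y\in f(x)+N_C(x)$ is strongly regular with constant $d$. Then $(f+N_C)^{-1}$ is everywhere defined, single-valued and $d$-Lipschitz.

*Proof.* Apply Robinson's theorem with $\eta=d$ and argue as in Lemma 1. This shows that $G$ is a local homeomorphism of $\mathbb R^n$ whose local inverses are all $6d$-Lipschitz. By John's form of Hadamard's theorem [11], such a map is a homeomorphism onto $\mathbb R^n$. Thus $(f+N_C)^{-1}=\Pi\circ G^{-1}$. This map is locally $(d+\eta)$-Lipschitz for every $\eta>0$, and hence is $d$-Lipschitz. ∎

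**Example 1.** For $C=\mathbb R^n$, Lemma 2 applies when $\|f'(x)\|\le\ell$ and $\|f'(x)^{-1}\|\le d$ for all $x$.

**Example 2.** For the complementarity problem, $C=\mathbb R^n_+$, suppose that $\|f'(x)\|\le\ell$ and
$$\max_i h_i(f'(x)h)_i\ge\|h\|^2/d\quad\text{for all }x,h.$$
Each $f'(x)$ is a P-matrix, so each linearized problem has a unique solution [5]. The difference $h$ of its solutions for $y$ and $y'$ satisfies $h_i(f'(x)h)_i\le h_i(y-y')_i$ for all $i$. Hence $\|h\|\le d\|y-y'\|$, and Lemma 2 applies. Such an $f$ need not be monotone.

**3. The Linearized Problem.** A *Newton step from $x$ toward $y$* produces the solution $x_+$ nearest to $x$ of
$$y\in Lf_x(u)+N_C(u).\tag{1}$$
For $y=0$ this is Josephy's subproblem.

**Lemma 3.** Under Definition 2, let $v\in U$, $x=S(v)$, and $\|v-y\|\le\delta\le(4d^2b)^{-1}$. Suppose that $\bar B(y,\delta/2)\subset U$ and $\bar B(x,2d\delta)\subset W$. Then (1) has exactly one solution $x_+$ in $\bar B(x,2d\delta)$. The vector $v_+=y+f(x_+)-Lf_x(x_+)$ satisfies $x_+=S(v_+)$ and
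$$\|v_+-y\|\le\tfrac b2\|x_+-x\|^2\le2d^2b\delta^2\le\delta/2.\tag{2}$$

*Proof.* Put $J=f-Lf_x$. On $\bar B(x,2d\delta)$ we have $\|J(u)\|\le\frac b2\|u-x\|^2\le\delta/2$, and $J$ is $2bd\delta$-Lipschitz. A point $u$ of this ball solves (1) exactly when $u=S(y+J(u))$. The right side lies within $\frac32d\delta$ of $x$ and has Lipschitz constant $2d^2b\delta\le\frac12$. The contraction principle gives the result. ∎

The step also supplies $Z(v_+)=x_++(v_+-f(x_+))/\ell$.

**4. A Recursive Continuation Procedure.** An *operation* is a Newton step or an evaluation of $G$. The first costs one evaluation of $f$ and $f'$ and one linearized problem. The second costs one evaluation of $f$ and one projection. Put
$$\tau=\frac1{8d^2b},\qquad K=\lceil2\cdot10^4\kappa^2\rceil,\qquad N=2^K,\qquad\gamma=\frac K{K+1}.\tag{3}$$

The procedure TRACK$(z,y,s)$ receives a point $z$, a target $y$, and a *size* $s\ge\|G(z)-y\|$. It returns a point $z'$ with $\|G(z')-y\|\le\tau$. Write $v=G(z)$.

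*Short call* ($s\le4KN\tau$). Put $q=\lceil s/\tau\rceil$. Starting from $\Pi z$, take one Newton step toward each of the points $v+\frac iq(y-v)$, for $i=1,\dots,q$. Return the last $Z(v_+)$.

*Long call* ($s>4KN\tau$). Put $h=s/N$, $y_j=v+\frac jN(y-v)$, $z_0=z$, and $i=0$. Repeat the following until $i=N$, and then return $z_N$.

1. Among the $K$ numbers $1,2,4,\dots,N/2$, call $k$ *available* if $k\le i\le N-k$. For each available $k$, test whether
$$\|G(2z_i-z_{i-k})-y_{i+k}\|\le kh/4.\tag{4}$$
2. If some $k$ passes, take the largest such $k$ and call TRACK$(2z_i-z_{i-k},\,y_{i+k},\,kh/4)$. This is a *jump*.
3. Otherwise put $k=1$ and call TRACK$(z_i,\,y_{i+1},\,h+\tau)$. This is a *plain move*.
4. Set $z_{i+1},\dots,z_{i+k}$ all equal to the returned point, and increase $i$ by $k$.

**5. Newton's Method from Distant Starting Points.** Theorem 1 is a Newton–Kantorovich theorem with no restriction on $a$. Theorem 2 is the corresponding domain of attraction theorem.

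Ordinary continuation, as in a short call, would take $\lceil8a\rceil$ steps. We will show that a long call replaces its problem by at most $N$ problems whose sizes add up to less than half the original size. Repeating this saving at every level of the recursion lowers the exponent. Single-valuedness of $S$ is essential to the argument, because it brings each correction back to a curve that is fixed in advance.

**Theorem 1.** Let $x_0\in C\cap D$, $v_0\in f(x_0)+N_C(x_0)$, and $\|v_0\|\le r$ with $r>0$. Put
$$W=\bar B(x_0,5dr),\qquad U=\bar B(0,2r),\qquad a=d^2br.$$
Assume that $W\subset D$, that $f+N_C$ is strongly regular on $(W,U)$ with constant $d$, and that $f$ is $\ell$-Lipschitz on $W$ with $\kappa=d\ell\ge1$. Let $x^*=S(0)$.

If $a\le1/4$, let $\bar x_0=x_0$. Otherwise let $\bar x_0$ be the projection onto $C$ of the output of TRACK$(Z(v_0),0,r)$. This call is well defined and uses at most
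$$72\,a^\gamma\ \text{ operations},\qquad\gamma\le1-\frac1{3\cdot10^4\,\kappa^2}.\tag{5}$$
In either case, Newton steps from $\bar x_0$ toward $0$ give a well-defined sequence $\{\bar x_k\}$ with
$$\|\bar x_{k+1}-x^*\|\le db\,\|\bar x_k-x^*\|^2,\qquad\|\bar x_k-x^*\|\le(2db)^{-1}2^{-2^k}.\tag{6}$$

*Proof.* Suppose first that $a>1/4$, which means $r>2\tau$. Say that a call is *admissible* if
$$\tau\le s\le r,\quad z\in\Omega,\quad\|G(z)-y\|\le s,\quad\|G(z)\|\le2r-s,\quad\|y\|\le2r-s.$$
The initial call is admissible. We prove three assertions about admissible calls.

(7) The call is well defined and returns $z'\in\Omega$ with $\|G(z')-y\|\le\tau$.

(8) The sizes of the calls made directly by a long call add up to at most $0.47s$.

(9) If $s\ge K\tau$, the total number $T$ of operations satisfies $T+K\le9(s/\tau)^\gamma$.

Two observations will be used repeatedly. First, $S(U)\subset\bar B(x_0,3dr)$, since $x_0=S(v_0)$. Second, $U$ contains every point within $\tau$ of the segment from $G(z)$ to $y$.

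*Proof of (7).* In a short call, consecutive targets are at most $\tau$ apart. Since $4d\tau\le2dr$, Lemma 3 applies at each step with $\delta=2\tau$. It leaves $v_+$ within $\tau$ of the current target.

In a long call, every new size $s'$ satisfies
$$K\tau<h/4\le s'\le s/8.$$
We may therefore use induction on $\lfloor\log_8(s/\tau)\rfloor$. Suppose that the loop has reached $i$ and that all earlier subcalls were admissible. Every stored point then satisfies $z_j=Z(G(z_j))$ by Lemma 1.

Let $k$ be available. Then $G(z_i)$ is within $\tau$ of $y_i$, and $G(z_{i-k})$ is within $\tau$ of some $y_j$ with $i-k\le j\le i$. Thus
$$\|z_i-z_{i-k}\|\le3d(s/2+2\tau)\le2dr.$$
Since $\Pi z_i\in\bar B(x_0,3dr)$, it follows that $2z_i-z_{i-k}\in\Omega$, so the test (4) is defined. The next target lies in $\bar B(0,2r-s)$, and the next starting residual is within $s'$ of it. As $2r-s+s'\le2r-s'$, the next subcall is admissible. This proves (7).

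*Proof of (8).* Put $p_j=Z(y_j)$ and $\sigma=3dh$, so that $\|p_{j+1}-p_j\|\le\sigma$. Call the values taken by $i$, including $N$, *visited*. Let $j+g_j$ be the least visited index that is at least $j$. By (7) and step 4,
$$\|z_j-p_j\|\le3d\tau+\sigma g_j.\tag{10}$$
For visited $i$ and available $k$, put
$$\alpha_{ik}=\frac{\|p_{i+k}-2p_i+p_{i-k}\|}{k\sigma},\qquad\beta_{ik}=\frac{g_{i-k}}k.$$

Suppose that (4) fails at $(i,k)$. Since $G(p_{i+k})=y_{i+k}$ and $g_i=0$, Lemma 1 and (10) give
$$\frac{kh}{6\ell}<\|2z_i-z_{i-k}-p_{i+k}\|\le k\sigma(\alpha_{ik}+\beta_{ik})+9d\tau.$$
Divide by $k\sigma$ and use $3\tau/h<3/(4K)\le1/(180\kappa)$. We obtain $\alpha_{ik}+\beta_{ik}>1/(20\kappa)$, and so
$$\alpha_{ik}^2+\beta_{ik}^2>\frac1{800\kappa^2}.\tag{11}$$

Lemma A.1 gives $\sum\alpha_{ik}^2\le4N$. To bound the other sum, fix $j=i-k$. Because $j+k$ is visited, $k\ge g_j$. Because $k$ runs through powers of two, the terms with this $j$ contribute at most $1+\frac14+\frac1{16}+\dots=\frac43$. Hence $\sum\beta_{ik}^2\le\frac43N$. By (11), fewer than $4267\kappa^2N$ tests fail.

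The number of pairs $(i,k)$ with $0\le i<N$ and $k$ unavailable is at most $\sum_k2k<2N$. At a plain move, each of the $K$ values of $k$ fails or is unavailable. The number of plain moves is therefore at most
$$4269\kappa^2N/K\le0.214N.$$
The sizes of the jumps add up to at most $s/4$. The total is thus at most $s/4+0.214N(h+\tau)\le0.47s$.

*Proof of (9).* In a short call, $s/\tau\le4K2^K\le3^{K+1}$, so $s/\tau\le3(s/\tau)^\gamma$. Therefore
$$T\le2s/\tau\le6(s/\tau)^\gamma.\tag{12}$$
If $s\ge K\tau$, then also $K\le3(s/\tau)^\gamma$, and (9) follows.

A long call makes at most $N$ subcalls, and at most $K$ tests before each one. Let their sizes be $s_j$ and their operation counts $T_j$. By induction, concavity, (8), and the identity $N^{1-\gamma}=2^\gamma$,
$$T\le\sum_j(T_j+K)\le9\sum_j(s_j/\tau)^\gamma\le9N^{1-\gamma}(0.47s/\tau)^\gamma=9(0.94s/\tau)^\gamma\le8.6(s/\tau)^\gamma.$$
Since $(s/\tau)^\gamma\ge N^\gamma\ge2^{K-1}$, we also have $K\le0.4(s/\tau)^\gamma$. This proves (9).

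As $r/\tau=8a$, relations (9) and (12) give (5).

*Proof of (6).* For every $a$ we now have $\bar x_0=S(w_0)$ with $\|w_0\|\le\delta_0:=\min\{r,2\tau\}$. Apply Lemma 3 repeatedly with $y=0$ and $\delta_{k+1}=2d^2b\delta_k^2$. This gives $\bar x_k=S(w_k)$ with $\|w_k\|\le\delta_k$ and $2d^2b\delta_k\le2^{-2^k}$. Since $e_k:=\|\bar x_k-x^*\|\le d\|w_k\|$, the second estimate follows.

Let $t=\|\bar x_{k+1}-\bar x_k\|$, so that $t\le2d\delta_k\le1/(2db)$. By (2), $e_{k+1}\le\frac12db\,t^2\le t/4$. Then $t\le e_k+t/4$, and so $e_{k+1}\le\frac89db\,e_k^2$. ∎

**Theorem 2.** Assume the hypotheses of Lemma 2, and let $x^*$ solve $0\in f(x)+N_C(x)$. Let $u\in\mathbb R^n$ be arbitrary, and put $m=\|u-x^*\|$. Starting from $u$, at most
$$2+72\,(3\kappa\,dbm)^\gamma$$
operations produce a point $\bar x_0$ whose Newton iterates satisfy (6).

*Proof.* Put $z=u-f(u)/\ell$, $x_0=\Pi z$, and $v_0=G(z)$. The point $z^*=x^*-f(x^*)/\ell$ satisfies $G(z^*)=0$ and $\|z-z^*\|\le2m$. Hence $r:=\|v_0\|\le3\ell m$. If $r=0$, then $x_0=x^*$. Otherwise Lemma 2 supplies the hypotheses of Theorem 1, with $a\le3\kappa\,dbm$. ∎

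**6. A Lower Bound.** The saving in (5) is substantial only when $\log a$ is large compared with $\kappa^2$. We now show that some deterioration with $\kappa$ is unavoidable, already for equations.

A *local method* chooses points of $D$ adaptively, possibly at random. At each point it learns the germ of $f$, and hence all derivatives that exist there. Finally it outputs a point of $D$. Each operation of section 4 needs one such query. The proof hides a chain of coordinates by a random rotation, a standard device [3]. The new part is the bi-Lipschitz chain of Lemma A.2.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge3\cdot10^4$, let $a>0$, and let $Q$ be an integer with
$$1\le Q\le c_0\,\kappa^{-5}a^{1-2\cdot10^4/\kappa}.$$
Then there are a dimension $n$, an open ball $D\subset\mathbb R^n$, and constants with $d\ell=\kappa$ and $d^2br=a$ for which the following is true. For every local method making $Q$ queries, some $f$ satisfies the hypotheses of Theorem 1 with $C=\mathbb R^n$ and $x_0=0$, and the output lies outside $\bar B(x^*,1/(db))$ with probability at least $3/4$.

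*Proof.* Take $c_1$ from Lemma A.2, and put
$$c_0=\frac1{8c_1},\quad p=\lfloor10^{-4}\kappa\rfloor,\quad d=\ell=\sqrt\kappa,\quad b=c_1\kappa^4,\quad r=\frac a{c_1\kappa^5},\quad M=Q+1.$$
Then $a\ge1$ and $1/p\le2\cdot10^4/\kappa$, so $r^{1-1/p}\ge8Q$. In particular $r\ge8$ and $M\le\frac12r^{1-1/p}$. Let $D$ be the open ball of radius $6dr$ about the origin.

Fix a unit vector $u_0$, and extend it uniformly at random to an orthonormal system $u_0,\dots,u_M$. Let $V_k$ have columns $u_0,\dots,u_k$. With $F_k$ as in Lemma A.2, put
$$f_k(x)=x+V_k\bigl(F_k(V_k^Tx)-V_k^Tx\bigr)-ru_0,\qquad f=f_M.$$
By parts (i) and (ii) of that lemma, $f$ satisfies the hypotheses of Theorem 1 with $v_0=-ru_0$. By (iii), $f=f_k$ on the open set where $|\langle u_j,x\rangle|<1/4$ for all $j\ge k$. By (iv), $\langle u_M,x^*\rangle\ge r/2$.

Fix the random choices of the method, and run it with the $k$-th query $x^k$ answered by the germ of $f_k$. Let $x^M$ be the output. Then $x^k$ depends only on $u_0,\dots,u_{k-1}$. Given these vectors, each $u_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
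$$\Pr\bigl(|\langle u_j,x^k\rangle|\ge\tfrac14\bigr)\le\frac{16(6dr)^2}{n-M},\qquad1\le k\le j\le M.$$

For large $n$, with probability at least $3/4$ none of these events occurs. In that case all the answers are correct for $f$, and
$$\|x^M-x^*\|\ge r/2-1/4>1/(db).$$
Averaging over the choices of the method yields one system $u_0,\dots,u_M$ with the required property. ∎

For fixed $\kappa\ge3\cdot10^4$, the best dimension-free exponent of $a$ thus lies between $1-2\cdot10^4/\kappa$ and $1-1/(3\cdot10^4\kappa^2)$. We have not determined the correct power of $\kappa$, and we have not optimized the constants.

## APPENDIX A

### TWO AUXILIARY RESULTS

The first lemma is the standard square function estimate mentioned in section 1.

**Lemma A.1.** Let $N=2^K$, and let $p_0,\dots,p_N\in\mathbb R^n$ satisfy $\|p_{i+1}-p_i\|\le\sigma$. Then
$$\sum_{k=1,2,4,\dots,N/2}\ \sum_{i=k}^{N-k}k^{-2}\|p_{i+k}-2p_i+p_{i-k}\|^2\le4N\sigma^2.$$

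*Proof.* Put $p_i=p_0$ for $i<0$ and $p_i=p_N$ for $i>N$. Let $E_k=k^{-2}\sum_{i\in\mathbb Z}\|p_{i+k}-p_i\|^2$. By the parallelogram law,
$$\sum_{i\in\mathbb Z}k^{-2}\|p_{i+k}-2p_i+p_{i-k}\|^2=4E_k-4E_{2k}.$$
The sum over $k$ telescopes, and $E_1\le N\sigma^2$. ∎

**Lemma A.2.** There is an absolute constant $c_1\ge1$ with the following property. For each integer $p\ge3$ there are $C^2$ diffeomorphisms $F_M$ of $\mathbb R^{M+1}$, $M\ge1$, such that $F_M(0)=0$ and:

(i) $F_M$ and $F_M^{-1}$ are $100\sqrt p$-Lipschitz.

(ii) $F_M'$ is $c_1p^{7/2}$-Lipschitz.

(iii) If $1\le k\le M$ and $|x_j|<1/4$ for all $j\ge k$, then $F_M(x)=(F_k(x_0,\dots,x_k),x_{k+1},\dots,x_M)$.

(iv) If $r\ge1$, $M\le\frac12r^{1-1/p}$, and $F_M(x)=(r,0,\dots,0)$, then $x_M\ge r/2$.

*Proof.* Fix a smooth convex function $\omega$ on $[0,\infty)$ with $\omega=1$ on $[0,\frac12]$ and $\omega(t)=t$ for $t\ge2$. Then $\omega(t)\ge\max\{1,t\}$ and $0\le\omega'\le1$. Put $\theta=1-1/p$, and for real $\mu,w,e$ let
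$$\rho=\omega\bigl(\sqrt{\mu^2+w^2}\bigr),\qquad R=\rho^{\theta/2},\qquad\hat H(\mu,w,e)=\frac{\mu+w}R+eR.$$
Define
$$w(e)=\operatorname{sign}(e)\,(4|e|-1)_+^p,\qquad H(\mu,e)=\hat H(\mu,w(e),e).$$
At $w=w(e)$ we have $1\le R^2\le\rho$ and
$$|e|\le\frac{\rho^{1/p}}2=\frac\rho{2R^2},\quad0\le w'\le4pR^2,\quad|w''|\le16p^2R^2,\quad\|\nabla R\|\le\frac R{2\rho}.\tag{13}$$

Now
$$R\hat H_\mu=1-(\mu+w)R_\mu/R+eRR_\mu.$$
The quantity $(\mu+w)R_\mu/R$ is the product of a number in $[0,\frac12]$ and $\mu(\mu+w)/(\mu^2+w^2)\in[-\frac14,\frac54]$. The last term has modulus at most $\frac14$ by (13). Hence $R\hat H_\mu\in[\frac18,\frac{11}8]$, and the same holds for $R\hat H_w$. Since $H_e=R+w'\hat H_w$,
$$\frac1{8R}\le H_\mu\le\frac{11}{8R},\qquad R\le H_e\le6pR.\tag{14}$$

Write $A,B$ for $H_\mu,H_e$ at $(\mu,e)$, and $\tilde A,\tilde B$ for their values at $(\mu,-e)$. Both $R$ and $w'$ are even in $e$. Therefore
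$$\tilde A\le11A,\qquad\tilde B\le11B,\qquad\tfrac18\le AB\le9p.\tag{15}$$

Let $\varphi(s,t)=H(\frac{s+t}2,\frac{t-s}2)$. Then $\partial_t\varphi\ge\frac12$, and $\varphi(s,t)=t$ when $|s|,|t|\le\frac14$. For $\xi\in\mathbb R^{M+1}$ define $x=X(\xi)$ and $y=Y(\xi)$ by
$$x_M=\xi_M,\quad x_{j-1}=\varphi(\xi_j,\xi_{j-1}),\qquad y_0=\xi_0,\quad y_j=\varphi(\xi_{j-1},\xi_j)\qquad(1\le j\le M).$$
Both maps are triangular with diagonal derivatives at least $\frac12$, so both are $C^2$ diffeomorphisms. Put $F_M=Y\circ X^{-1}$.

*Proof of (i).* Let dots denote derivatives along a curve, and put $\mu_j=(\xi_j+\xi_{j-1})/2$ and $e_j=(\xi_j-\xi_{j-1})/2$. With coefficients evaluated at index $j$,
$$\dot y_j=A\dot\mu_j+B\dot e_j,\qquad\dot x_{j-1}=\tilde A\dot\mu_j-\tilde B\dot e_j.\tag{16}$$
Let $q_j=\dot\xi_j^2-\dot\xi_{j-1}^2=4\dot\mu_j\dot e_j$, with positive and negative parts $q_j^\pm$. Since $\dot y_j^2\ge ABq_j$, we have $q_j^+\le8\dot y_j^2$. The $q_j$ add up to $\dot x_M^2-\dot y_0^2$, so
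$$\dot x_M^2+\sum q_j^-=\dot y_0^2+\sum q_j^+\le8\|\dot y\|^2.$$
By (15) and (16),
$$\dot x_{j-1}^2\le242(A^2\dot\mu_j^2+B^2\dot e_j^2)=242\bigl(\dot y_j^2-\tfrac12ABq_j\bigr)\le242\dot y_j^2+1089p\,q_j^-.$$
Summing gives
$$\|\dot x\|^2\le(242+8712p)\|\dot y\|^2\le10^4p\|\dot y\|^2.$$
Reversing the order of the coordinates interchanges $X$ and $Y$, and gives the opposite bound.

*Proof of (ii).* All implied constants below are absolute. We have $\|\nabla^2\rho\|=O(1/\rho)$. By (13), the second derivatives of $\hat H$ in $(\mu,w)$ are $O(1/(R\rho))$, the mixed derivatives with $e$ are $O(1/R)$, and $\hat H_{ee}=0$.

Put $\nu_j=|\dot\mu_j|/R+R|\dot e_j|$. Then
$$|\dot\mu_j|+|w'\dot e_j|\le4pR\nu_j,\qquad|\dot e_j|\le\nu_j/R,\qquad|w''|\dot e_j^2\le16p^2\nu_j^2.$$
By the chain rule, the second derivative of $H$ at $(\mu_j,\pm e_j)$ in the direction $(\dot\mu_j,\pm\dot e_j)$ is $O(p^2\nu_j^2)$.

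Solving (16) gives
$$\dot\mu_j=\frac{\tilde B\dot y_j+B\dot x_{j-1}}{A\tilde B+\tilde AB},\qquad\dot e_j=\frac{\tilde A\dot y_j-A\dot x_{j-1}}{A\tilde B+\tilde AB}.$$
By (14), $\nu_j\le9(|\dot x_{j-1}|+|\dot y_j|)$. Thus $\sum\nu_j^2=O(p)\|\dot x\|^2$ by (i). It follows that $X''[\dot\xi,\dot\xi]$ and $Y''[\dot\xi,\dot\xi]$ have norm $O(p^3)\|\dot x\|^2$. Finally,
$$F_M''[\dot x,\dot x]=Y''[\dot\xi,\dot\xi]-F_M'\,X''[\dot\xi,\dot\xi],$$
so (ii) follows from (i) and polarization.

*Proof of (iii).* Since $\varphi(s,t)=t$ for $|s|,|t|\le\frac14$, descending induction gives $\xi_j=x_j$ for $j\ge k$. Hence $y_j=x_j$ for $j>k$. The remaining equations are those that define $F_k$.

*Proof of (iv).* Here $\xi_0=r$ and $\varphi(\xi_{j-1},\xi_j)=0$. Let $0<s\le r$ and $\eta=(1+r^{1/p})/4$. Then $\varphi(s,s)=s/R>0$. Since $w(-\eta)=-r$, we also have $\varphi(s,s-2\eta)<0$. As $2\eta\le r^{1/p}$, induction gives
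$$\xi_{j-1}-r^{1/p}<\xi_j<\xi_{j-1}\qquad(1\le j\le M).$$
Therefore $x_M=\xi_M\ge r-Mr^{1/p}\ge r/2$. ∎
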